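\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[Moderate deviations under finite variance]{Moderate deviations for the eigenvalue counting function of Wigner matrices with finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

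\begin{abstract}
We prove a moderate deviation principle (MDP) for the number of eigenvalues of a Wigner matrix above a fixed energy in the bulk, normalised by its mean and variance. The off-diagonal entries are i.i.d.\ copies of a centred variable $Z$, with $\E Z^2=0$ in the complex case, and no moment beyond the second is assumed. This removes both the tail condition and the four moment condition from a theorem of D\"oring and Eichelsbacher. The proof gives the logarithmic Laplace transform asymptotically as the sum of a Gaussian and a compound Poisson term. As a consequence, the range of scales in the MDP cannot be enlarged in this generality. The MDP with the centring and scaling of the Gaussian ensembles holds if the fourth moment is finite, and at energy zero it holds under finite variance alone.
\end{abstract}

\maketitle

\section{Introduction}

In \cite{DE}, D\"oring and Eichelsbacher proved a moderate deviation principle (MDP) for the eigenvalue counting function of a Wigner matrix. They transferred the result from the Gaussian ensembles with the Four Moment Theorem of Tao and Vu \cite{TV}, and therefore assumed that the entries have stretched exponential tails and that their first four moments are Gaussian. We show that both assumptions can be dropped. Without a fourth moment the variance of the counting function may grow like a power of the dimension, and the MDP then covers a much wider range of scales than in the Gaussian case. We also determine when the Gaussian rate function persists at the upper end of this range.

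Let $(Z_{kl})_{1\le k<l}$ be i.i.d.\ copies of a centred random variable $Z$ with $\E|Z|^2=1$. Either $Z$ is real, and we put $\beta=1$, or $Z$ is complex with $\E Z^2=0$, and we put $\beta=2$. Let $(Z_{kk})_{k\ge1}$ be an independent family of i.i.d.\ real centred variables with finite variance. These laws do not depend on $n$. The $n\times n$ Hermitian matrix $W_n$ with entries $Z_{kl}/\sqrt n$, $k\le l$, is called a {\it Wigner matrix}. Gaussian entries with $\E Z_{11}^2=2/\beta$ give the GOE ($\beta=1$) and the GUE ($\beta=2$), denoted by $W_n'$. For an interval $I$, let $N_I(H)$ be the number of eigenvalues of $H$ in $I$. Throughout we fix $y\in(-2,2)$ and put
$$
I(y)=[y,\infty),\qquad Y_n=N_{I(y)}(W_n).
$$
By Wigner's theorem $Y_n/n\to\varrho_{sc}(I(y))$, where $\varrho_{sc}$ is the semicircle law, with density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$.

For the GUE, Gustavsson \cite{Gu} showed that $Y_n$ is asymptotically normal with variance $\V(Y_n)\sim\frac1{2\pi^2}\log n$. Dallaporta and Vu \cite{DV} extended this to light-tailed entries with four matching moments. The matching condition was removed from the central limit theorem by Landon and Sosoe \cite{LS} and by Bourgade and Mody \cite{BoMo}, for entries with all moments finite and for sub-Gaussian entries, respectively. Large entries are known to increase the fluctuations. If $P(|Z|>t)\sim ct^{-\alpha}$ with $2<\alpha<4$, traces of resolvents fluctuate on the scale $n^{1-\alpha/4}$, see Benaych-Georges and Maltsev \cite{BM}. For sparse matrices, He \cite{He} proved a central limit theorem for the counting function away from zero, on a scale much larger than $\sqrt{\log n}$.

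Real random variables $(\xi_n)_n$ satisfy a large deviation principle (LDP) with speed $s_n\to\infty$ and rate function $J$ if $J$ has compact level sets and, for all Borel sets $A$,
$$
-\inf_{A^\circ}J\le\liminf_{n\to\infty}\frac{\log P(\xi_n\in A)}{s_n}\le\limsup_{n\to\infty}\frac{\log P(\xi_n\in A)}{s_n}\le-\inf_{\bar A}J .
$$
The term MDP is used on scales between those of the central limit theorem and the law of large numbers. We write $a_n\ll b_n$ if $a_n/b_n\to0$.

The main theorem of \cite{DE} gives an MDP for $Y_n$ normalised by its mean and variance, and an MDP {\it with numerics}, in which these are replaced by $n\varrho_{sc}(I(y))$ and $\frac{1}{\beta\pi^2}\log n$. The closest later result that we know is due to Bourgade, Lopatto and Zeitouni \cite[Theorem 1.8]{BLZ}. For entries with stretched exponential tails, and without moment matching, they prove Gaussian upper bounds with the sharp constant for deviations of a bulk eigenvalue of size $O((\log n)/n)$. Our main result is the following.

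\begin{theorem}\label{main}
Let $W_n$ be a Wigner matrix and $y\in(-2,2)$.

{\bf(1)} We have $\V(Y_n)\to\infty$, and for every sequence with $1\ll a_n\ll\sqrt{\V(Y_n)}$,
$$
\frac{Y_n-\E Y_n}{a_n\sqrt{\V(Y_n)}}
$$
satisfies an MDP with speed $a_n^2$ and rate function $x^2/2$.

{\bf(2)} Suppose that $y=0$ or that $\E|Z|^4<\infty$. Then $\E Y_n=n\varrho_{sc}(I(y))+O(1)$, and for every sequence with $1\ll a_n=O(\sqrt{\log n})$,
$$
\frac{Y_n-n\varrho_{sc}(I(y))}{a_n\sqrt{\frac1{\beta\pi^2}\log n}}
$$
satisfies an MDP with speed $a_n^2$ and rate function $x^2/2$.
\end{theorem}

Theorem \ref{main} follows from a formula of L\'evy--Khintchine type. Let $m$ be the Stieltjes transform of $\varrho_{sc}$ on the closed upper half-plane, so that $m^2+zm+1=0$ and $m(y)=\frac12(-y+\ii\sqrt{4-y^2})$. With the principal branch of the argument, define
$$
\varphi(u)=\frac1\pi\arg\bigl(1-u\,m(y)^2\bigr)\quad(u\ge0),\qquad \varphi_n=\varphi\Bigl(\frac{|Z|^2}{n}\Bigr),
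$$
$$
\sigma_n^2=\frac{\log n}{\beta\pi^2}+\binom n2\E\varphi_n^2 .
$$
The function $\varphi$ is bounded by one, and $|\varphi'(u)|\le C/(1+u^2)$. It vanishes identically if $y=0$. Otherwise $|\varphi(u)|$ is comparable to $u\wedge1$. The proof will show that $\varphi(|h|^2)$ is, to leading order, the shift of the counting function caused by a single entry $h$.

\begin{theorem}\label{laplace}
Let $W_n$ be a Wigner matrix, $y\in(-2,2)$ and $L>0$. Uniformly in $|\theta|\le L$,
$$
\log\E e^{\theta(Y_n-\E Y_n)}=\frac{\theta^2\log n}{2\beta\pi^2}+\binom n2\E\bigl[e^{\theta\varphi_n}-1-\theta\varphi_n\bigr]+O\bigl(|\theta|(\log n)^{1/4}\bigr)+o(\theta^2\sigma_n^2).
$$
Moreover $\V(Y_n)\sim\sigma_n^2$.
\end{theorem}

Since $\theta$ need not tend to zero, this also covers the scale $a_n=\sqrt{\V(Y_n)}$.

\begin{theorem}\label{endpoint}
Let $W_n$ be a Wigner matrix and $y\in(-2,2)$.

{\bf(1)} The sequence $(Y_n-\E Y_n)/\V(Y_n)$ satisfies an LDP with speed $\V(Y_n)$ and rate function $x^2/2$ if and only if $y=0$ or
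\begin{equation}\label{lindeberg}
n^2P(|Z|>t\sqrt n)\ll\sigma_n^2\qquad\text{for every }t>0 .
\end{equation}

{\bf(2)} Let $y\ne0$ and $P(|Z|>t)\sim ct^{-\alpha}$ with $c>0$ and $2<\alpha<4$. Then $\V(Y_n)$ is of order $n^{2-\alpha/2}$ and \eqref{lindeberg} fails. The sequence $(Y_n-\E Y_n)/n^{2-\alpha/2}$ satisfies an LDP with speed $n^{2-\alpha/2}$, whose rate function is the Legendre transform of
$$
\ell(\theta)=\frac{c\alpha}{4}\int_0^\infty\bigl(e^{\theta\varphi(u)}-1-\theta\varphi(u)\bigr)\frac{du}{u^{1+\alpha/2}} .
$$
\end{theorem}

\begin{remark}
By Theorem \ref{endpoint}, the condition $a_n\ll\sqrt{\V(Y_n)}$ in Theorem \ref{main}(1) cannot be relaxed to $a_n=O(\sqrt{\V(Y_n)})$ for the class of all Wigner matrices. We do not study larger scales for light-tailed entries. For $y\neq0$ the exponent four in Theorem \ref{main}(2) cannot be lowered. Indeed, if $P(|Z|>t)\sim ct^{-4}$, then
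$$
\sigma_n^2\sim\Bigl(\frac1{\beta\pi^2}+\frac{c\,y^2(4-y^2)}{4\pi^2}\Bigr)\log n,
$$
and the MDP of part (1) is incompatible with that of part (2).
\end{remark}

The paper is organised as follows. In Section 2 we prove a weak local semicircle law that remains valid under a class of exponential changes of measure. This lets us estimate Laplace transforms with multiplicative errors. Section 3 treats a Gaussian matrix plus a small deterministic perturbation $B$. In Section 4 we compare $W_n$ with such a matrix, where $B$ is now random and contains the large entries of $W_n$. Section 5 derives the compound Poisson term from the randomness of $B$. The three theorems are proved in Section 6.

\section{A local law under exponential tilts}

For an $n\times n$ Hermitian matrix $H=(h_{kl})$ and $z=E+\ii\eta$ with $\eta>0$, put $G=(H-z)^{-1}$ and $m_H(z)=\av G$, where $\av A=\frac1n\Tr A$. For a matrix, $\im A=(A-A^*)/2\ii$. Deleting the rows and columns with indices in $S$ gives $H^{(S)}$, with resolvent $G^{(S)}$. We use the standard relations $GG^*=\eta^{-1}\im G$ and $|\Tr G-\Tr G^{(k)}|\le1/\eta$. Fix $E_0\in(|y|,2)$ and put
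$$
\mathcal D=\{E+\ii\eta:\ |E|\le E_0,\ 0\le\eta\le2\},\qquad c_0=\min_{\mathcal D}\im m\in(0,1].
$$
We always take $n$ large. Constants $c,C>0$ do not depend on $n$, $\eta$ or $\theta$.

A real measurable function $F$ of $H$ is called {\it $L$-stable} if $|F(H)-F(\tilde H)|\le L$ whenever $H^{(k)}=\tilde H^{(k)}$ for some $k$. Such a function is bounded. If $H$ has independent entries on and above the diagonal, let $P_F$ be the probability measure with density $e^F/\E e^F$, and $\E_F$ its expectation. For $\Phi\ge0$, stability gives
\begin{equation}\label{cond}
\E_F[\Phi\mid H^{(S)}]\le e^{L|S|}\,\E[\Phi\mid H^{(S)}].
\end{equation}
For bounded $\Phi$, differentiation gives
\begin{equation}\label{interp}
\log\E e^{F+\Phi}-\log\E e^F=\log\E_Fe^{\Phi}=\int_0^1\E_{F+t\Phi}[\Phi]\,dt .
\end{equation}
Given $E$, the counting function and its smoothed version are
$$
N(H)=N_{[E,\infty)}(H),\qquad N_\eta(H)=\sum_{j=1}^n\Bigl(\frac12+\frac1\pi\arctan\frac{\lambda_j(H)-E}{\eta}\Bigr),
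$$
where $\lambda_j(H)$ are the eigenvalues. Both are $1$-stable by Cauchy interlacing.

For $k\ne l$, let $x_k,x_l\in\C^{n-2}$ be the columns $k,l$ of $H$ without their entries $k,l$, and put
\begin{equation}\label{Gamma}
\Gamma=zI_2+(x_k,x_l)^*G^{(kl)}(x_k,x_l),\qquad\kappa_{kl}(z)=\|(\im\Gamma)^{-1}\|\le1/\eta .
\end{equation}
We index $\Gamma$ by $\{k,l\}$. It does not involve $h_{kk},h_{kl},h_{ll}$. By the Schur complement formula, the block of $G$ on $\{k,l\}$ is $(A-\Gamma)^{-1}$, where $A$ is the corresponding block of $H$. Hence the norm of this block is at most $\kappa_{kl}$, and so is $|G^{(k)}_{ll}|=|h_{ll}-\Gamma_{ll}|^{-1}$. Since $\eta^{-1}\im\Gamma$ decreases in $\eta$,
\begin{equation}\label{mono}
\kappa_{kl}(E+\ii\eta)\le t\,\kappa_{kl}(E+\ii t\eta),\qquad t\ge1 .
\end{equation}

\begin{theorem}\label{local}
Let $\mathcal N$ be a finite set of centred laws on $\C$ with variance one, and let $L,\delta>0$. There are $\eps_0>0$, $K_0\ge1$ and constants $C_p$ such that the following holds for large $n$. Let $H$ have independent entries on and above the diagonal, let the law of $\sqrt n\,h_{kl}$ belong to $\mathcal N$ for $k<l$, and let $\frac1n\sum_k\E(|h_{kk}|\wedge1)\le\eps_0$. Then for all $L$-stable $F$, all $z\in\mathcal D$ with $n\eta\ge K_0$, all $k\ne l$ and all $p\ge1$,
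$$
P_F\bigl(|m_H(z)-m(z)|>\delta\bigr)\le e^{-n\eta},\qquad\E_F\,\kappa_{kl}(z)^p\le C_p .
$$
\end{theorem}

\begin{corollary}\label{smooth}
In the setting of Theorem \ref{local}, for $|E|\le E_0$, $|\theta|\le L$ and $K_0\le K\le n$,
$$
\bigl|\log\E e^{\theta N(H)}-\log\E e^{\theta N_{K/n}(H)}\bigr|\le C|\theta|K .
$$
\end{corollary}

Without tilts, a local law under $2+\eps$ moments was proved by Aggarwal \cite{Ag}. The use of a monotonicity such as \eqref{mono} to reach the scale $1/n$ follows Cacciapuoti, Maltsev and Schlein \cite{CMS}. With two moments, the usual estimates give only a small failure probability on each scale, which cannot be summed over $\log n$ scales. We make it exponentially small by using the freedom to choose $F$.

\begin{lemma}\label{row}
Let $x$ be a vector with at most $n$ independent coordinates, such that each $\sqrt n\,x_a$ or its conjugate has a law in $\mathcal N$. Let $A,T$ be deterministic matrices.

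{\bf(1)} With $o(1)$ depending only on $\mathcal N$,
$$
\E\Bigl|\sum_{a\ne b}\bar x_aA_{ab}x_b\Bigr|^2\le\frac{2\|A\|_{\HS}^2}{n^2},\qquad
\E\Bigl|\sum_a\Bigl(|x_a|^2-\frac1n\Bigr)A_{aa}\Bigr|\le o(1)\Bigl(\frac1n\sum_a|A_{aa}|^2\Bigr)^{1/2}.
$$

{\bf(2)} If $\|T\|^2\le1/\eta$ and $\|T\|_{\HS}^2\ge c_0n/4$, then $P(\|Tx\|^2\le c_0/128)\le Ce^{-cn\eta}$.
\end{lemma}

\begin{proof}
(1) For the first bound expand the square. For the second, split $|x_a|^2$ according to whether $\sqrt n|x_a|\le n^{1/8}$, and centre both parts. Estimate the sum of the bounded parts in $L^2$ and the remaining terms in $L^1$.

(2) Choose $M$ such that each law in $\mathcal N$ gives the disc $\{|w|\le M\}$ mass at least $1/2$, and has conditional variance at least $1/2$ on it. Put $S=\{a:\sqrt n|x_a|\le M\}$ and $t_a=(T^*T)_{aa}\le1/\eta$. By Hoeffding's inequality, $\sum_{a\in S}t_a\ge\frac14\sum_at_a$ except with probability $e^{-cn\eta}$. Condition on such an $S$ and on the coordinates outside $S$. The conditional expectation of $\|Tx\|^2$ is then at least $\frac1{2n}\sum_{a\in S}t_a\ge c_0/32$.

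Talagrand's inequality \cite[Theorem 2.1.13]{Tao} states that a convex $1$-Lipschitz function of independent complex variables bounded by $M$ deviates from its median by more than $t$ with probability at most $Ce^{-ct^2/M^2}$. It applies to $\sqrt{n\eta}\,\|Tx\|$ as a function of $(\sqrt n\,x_a)_{a\in S}$. In particular the median of this function is within $O(1)$ of its $L^2$ norm, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
We may assume $\delta\le c_0/2$, and we take $K_0\ge12/c_0$. Put $\eta_j=2^j\eta$ and $z_j=E+\ii\eta_j$ for $0\le j\le J$, where $\eta_J\in(1,2]$. Define
$$
d_j=|m_H(z_j)-m(z_j)|,\qquad\Omega_j=\{d_{j'}\le\delta\text{ for all }j<j'\le J\}.
$$
In Steps 1 and 2, $F$ may be any $L'$-stable function, where $L'=L+8/\delta$.

{\it Step 1: moments.} We claim that there is $C_*\ge1$ with
\begin{equation}\label{ktail}
P_F\bigl(d_j\le\delta,\ \kappa_{kl}(z_j)>C_*\bigr)\le Ce^{-cn\eta_j}.
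\end{equation}
Evaluate all resolvents at $z_j$. If $d_j\le\delta$, then $\Tr\im G^{(kl)}\ge c_0n/2-2/\eta_j$, which is a condition on $H^{(kl)}$ only. Let $T_0=(\im G^{(kl)})^{1/2}$ and $T=\Pi T_0$, where $\Pi$ projects onto the orthogonal complement of $T_0x_l$. Under this condition $\|T\|^2\le1/\eta_j$ and $\|T\|_{\HS}^2\ge c_0n/2-3/\eta_j\ge c_0n/4$. Moreover
$$
\frac1{((\im\Gamma)^{-1})_{kk}}\ge\min_{t\in\C}\|T_0(x_k+tx_l)\|^2=\|Tx_k\|^2 .
$$
The same holds with $k,l$ exchanged, and $\kappa_{kl}\le\Tr(\im\Gamma)^{-1}$. So \eqref{cond} and Lemma \ref{row}(2) give \eqref{ktail}.

If $\kappa_{kl}(z_j)>C_*2^r$ for an integer $r\ge1$, then $j+r<J$ by \eqref{Gamma}, and $\kappa_{kl}(z_{j+r})>C_*$ by \eqref{mono}. On $\Omega_j$ this has probability at most $Ce^{-c2^r}$. Therefore
\begin{equation}\label{kmom}
\E_F\bigl[1_{\Omega_j}\kappa_{kl}(z_j)^p\bigr]\le C_p ,
\end{equation}
with constants independent of $\eps_0$ and $K_0$.

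{\it Step 2: a single scale.} We claim that for small $\eps_0$, large $K_0$ and large $n$,
\begin{equation}\label{single}
P_F\bigl(\Omega_j\cap\{d_j>\delta/2\}\bigr)\le1/2 .
\end{equation}
Again work at $z_j$. Let $x$ be column $k$ of $H$ without $h_{kk}$, and put $\xi_k=h_{kk}+m_H-x^*G^{(k)}x$. Schur's formula reads $1+(z_j+m_H)G_{kk}=G_{kk}\xi_k$. Also $1+z_jm_H+m_H^2=(m_H-m)(m_H+m+z_j)$, and the last factor has imaginary part at least $c_0$. Thus
$$
c_0d_j\le\frac1n\sum_k|1+(z_j+m_H)G_{kk}|\le\frac1n\sum_k(|\xi_k|\wedge1)\bigl(1+(3+|m_H|)|G_{kk}|\bigr).
$$
By \eqref{kmom} and Cauchy--Schwarz, it suffices to make $\frac1n\sum_k\E_F[1_{\Omega_j}(|\xi_k|\wedge1)]$ small. Put $\Xi_k^2=\frac1n\sum_{l\ne k}|G^{(k)}_{ll}|^2$. Then $\E_F[1_{\Omega_j}\Xi_k^2]\le C$ by \eqref{kmom}, and $\|G^{(k)}\|_{\HS}^2\le n\Xi_k/\eta_j$. Using \eqref{cond} and Lemma \ref{row}(1) on the event $\{\Xi_k\le t\}$, we get
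$$
\E_F[1_{\Omega_j}(|\xi_k|\wedge1)]\le\frac C{t^2}+e^{L'}\Bigl(\E(|h_{kk}|\wedge1)+\frac1{K_0}+\sqrt{2t/K_0}+o(1)\,t\Bigr).
$$
Choosing first $t$, and then $\eps_0$, $K_0$ and $n$, proves \eqref{single}.

{\it Step 3: exponential bounds.} Enlarge $K_0$ so that $\sum_{r\ge1}e^{-(2^r-1)K_0}\le1/5$. Let $F$ be $L$-stable, let $j$ maximise $e^{n\eta_j}P_F(d_j>\delta)$, and suppose that $\rho:=P_F(d_j>\delta)>e^{-n\eta_j}$. By maximality, $P_F(\Omega_j^c)\le\rho/5$. The function
$$
\Phi=-\frac{4n\eta_j}{\delta}(\delta-d_j)_+
$$
is $(8/\delta)$-stable and nonpositive. It vanishes on $\{d_j>\delta\}$, so $\E_Fe^\Phi\ge\rho$. It follows that
$$
P_{F+\Phi}(\Omega_j^c)\le\frac15,\qquad P_{F+\Phi}(d_j\le\delta/2)\le\frac{e^{-2n\eta_j}}{\rho}\le\frac15 .
$$
This contradicts \eqref{single} for $F+\Phi$. Hence $P_F(d_j>\delta)\le e^{-n\eta_j}$ for all $j$, which contains the first assertion. Together with \eqref{ktail} and \eqref{mono} it gives $P_F(\kappa_{kl}(z)>C_*2^r)\le Ce^{-c2^r}$, and the second assertion follows.
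\end{proof}

\begin{proof}[Proof of Corollary \ref{smooth}]
For real $t$,
$$
1_{\{t\ge0\}}-\frac12-\frac1\pi\arctan t=\frac{t}{\pi(1+t^2)}+O\Bigl(\frac1{1+t^2}\Bigr).
$$
Hence $|N-N_\eta|\le Cn\eta|m_H(E+\ii\eta)|$. Apply \eqref{interp} with $F=\theta N_\eta$ and $\Phi=\theta(N-N_\eta)$. Each $F+t\Phi$ is $L$-stable, so $\E_{F+t\Phi}|m_H|\le C$ by Theorem \ref{local}.
\end{proof}

\section{Deviations for deformed Gaussian matrices}

Let $\mu$ be a compactly supported probability measure and $m_\mu(\omega)=\int(t-\omega)^{-1}d\mu(t)$. The Stieltjes transform $\mm(z)$ of the free convolution $\mu\boxplus\varrho_{sc}$ is the unique solution of $\mm=m_\mu(z+\mm)$ in the upper half-plane, see \cite{Pa,Bi}. We call $\mu$ {\it $\eps$-small} if $\int(|t|\wedge1)\,d\mu\le\eps$. For a Hermitian matrix $B$ with empirical spectral measure $\mu_B$, put
$$
X(B)=n\,(\mu_B\boxplus\varrho_{sc})([E,\infty)).
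$$
Free convolution with a fixed measure does not increase the Kolmogorov distance \cite[Proposition 4.13]{BV}. By interlacing, $X$ is therefore $1$-stable.

\begin{theorem}\label{gauss}
Let $L>0$. There is $\eps>0$, depending only on $E_0$ and $L$, such that for each $E\in(-E_0,E_0)$,
$$
\log\E e^{\theta N(W_n'+B)}=\theta X(B)+\frac{\theta^2\log n}{2\beta\pi^2}+O\Bigl(|\theta|K+\frac{\theta^2\log n}{\sqrt K}\Bigr).
$$
This holds uniformly in $|\theta|\le L$, in $1\le K\le\log n$, and in deterministic Hermitian $B$ (real if $\beta=1$) for which $\mu_B$ is $\eps$-small.
\end{theorem}

The proof uses a loop equation under the tilted measure, a method that goes back to Johansson \cite{Jo}. We first record the stability of the equation for $\mm$.

\begin{lemma}\label{free}
There are $\delta\in(0,c_0/2]$, $\eps_1>0$ and $C$, depending only on $E_0$, with the following properties. For $z\in\mathcal D$ let $\mathcal U(z)$ be the closed disc of radius $\delta$ around $z+m(z)$, and let $\mu$ be $\eps_1$-small. Then $|1-m_\mu'|\ge1/C$ on $\mathcal U(z)$. The equation $\omega-m_\mu(\omega)=z$ has a solution $\omega_\mu(z)\in\mathcal U(z)$, which is $C$-Lipschitz in $z$ and equals $z+\mm(z)$ for $\eta>0$, and
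\begin{equation}\label{stab}
|\omega-\omega_\mu(z)|\le C|\omega-m_\mu(\omega)-z|,\qquad\omega\in\mathcal U(z).
\end{equation}
For $|E|\le E_0$ and $\omega\in\mathcal U(E)$, with the principal logarithm,
\begin{equation}\label{var}
(\mu\boxplus\varrho_{sc})([E,\infty))=1+\frac1\pi\im\Bigl[\int\log(t-\omega)\,d\mu(t)+\frac{(\omega-E)^2}2\Bigr]+O\bigl(|\omega-m_\mu(\omega)-E|^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The centre of $\mathcal U(z)$ is $-1/m(z)$, and $|1-m^2|\ge c$ on $\mathcal D$. For $\im\omega\ge c_0/2$ we have $m_\mu(\omega)=-\omega^{-1}+O(\eps_1)$ and $m_\mu'(\omega)=\omega^{-2}+O(\eps_1)$. Put $f(\omega)=(\omega-m_\mu(\omega)-z)/(1-m(z)^2)$. If first $\delta$ and then $\eps_1$ are small, then $|f'-1|\le1/2$ on $\mathcal U(z)$ and $|f|\le\delta/4$ at the centre. So $\omega\mapsto\omega-f(\omega)$ is a contraction of $\mathcal U(z)$. Its fixed point $\omega_\mu(z)$ lies within $\delta/2$ of the centre, and \eqref{stab} holds. Taking $\omega=\omega_\mu(z')$ in \eqref{stab} for $z'$ near $z$ gives the Lipschitz bound. The identity $\omega_\mu=z+\mm$ follows from uniqueness. In particular $\mm$ is bounded on $\mathcal D$, so $E$ is not an atom of $\mu\boxplus\varrho_{sc}$.

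On the upper half-plane,
$$
\int\log(t-z)\,d(\mu\boxplus\varrho_{sc})(t)=\int\log(t-z-\mm(z))\,d\mu(t)+\frac{\mm(z)^2}{2},
$$
since both sides have derivative $-\mm$ and their difference vanishes at $\ii\infty$. Taking imaginary parts and letting $z\to E$ gives \eqref{var} for $\omega=\omega_\mu(E)$. This is a critical point of the bracket in \eqref{var}, whose second derivative is bounded on $\mathcal U(E)$. Taylor's formula and \eqref{stab} give the general case.
\end{proof}

From now on $\delta$ is the constant of Lemma \ref{free}.

\begin{proof}[Proof of Theorem \ref{gauss}]
By invariance of $W_n'$ we may take $B$ diagonal. Let $\eps_0,K_0$ be given by Theorem \ref{local} for Gaussian entries, and put $\eps=\eps_1\wedge\eps_0/2$. Then Theorem \ref{local} applies to $H=W_n'+B$. We may assume $K\ge2K_0$. Put $\eta_1=K/n$, $G_1=G(E+\ii\eta_1)$ and $F=\theta N_{\eta_1}$, and let $\|\cdot\|_p$ be the norm of $L^p(P_F)$. With $\mu=\mu_B$, define
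$$
R=R(z)=(B-z-\mm(z))^{-1},\qquad\Lambda=m_H(z)-\mm(z),\qquad\psi=(n\eta)^{-1/2}.
$$
The matrix $R$ is diagonal, $\av R=\mm$ and $\|R\|\le1/\eta$. By Lemma \ref{free}, $R$ is bounded and Lipschitz on $\mathcal D$, and $|1-\av{R^2}|\ge c$ there.

{\it Step 1: the diagonal of $G$.} For $z\in\mathcal D$ with $n\eta\ge K_0$ and every fixed $p$,
\begin{equation}\label{entry}
\|\Lambda\|_p+\max_k\|G_{kk}-R_{kk}\|_p\le C\psi .
\end{equation}
To see this, write $1/G_{kk}=B_{kk}-z-m_H+\xi_k$, where now $\xi_k=(W_n')_{kk}+m_H-x^*G^{(k)}x$. The moments of a centred Gaussian quadratic form are controlled by its variance, and $\|G^{(k)}\|_{\HS}^2\le n(|m_H|+1)/\eta$. So \eqref{cond} and Theorem \ref{local} give $\|\xi_k\|_p\le C\psi$. If $|m_H-m|\le\delta$, then $z+m_H\in\mathcal U(z)$, and by \eqref{stab}
$$
|\Lambda|\le C|m_H-m_\mu(z+m_H)|\le\frac Cn\sum_k|G_{kk}\xi_k| .
$$
The complementary event has probability at most $e^{-n\eta}$, and all moments of $G_{kk}$ are bounded. This proves the bound on $\Lambda$. The other bound follows from $G_{kk}-R_{kk}=G_{kk}R_{kk}(\Lambda-\xi_k)$.

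In the rest of the proof $z=E+\ii\eta$ with $\eta\ge\eta_1$. For $\eta\le2$,
\begin{equation}\label{square}
\|\av{G^2R}\|_1\le C(1+\psi/\eta).
\end{equation}
Indeed $(G^2)_{kk}=\partial_zG_{kk}$, and we apply Cauchy's formula to \eqref{entry} on the circle of radius $\eta/2$ around $z$. If this circle leaves $\mathcal D$, then $\eta\ge c$ and \eqref{square} is trivial.

{\it Step 2: the loop equation.} From $G=R-R(W_n'+\mm)G$ we get $\Lambda=-\av{W_n'GR}-\mm\av{GR}$. Let $\Phi$ be $e^F$ or $\bar\Lambda e^F$, and write $d\Phi=\Tr(\nabla\Phi\,dH)$. Here $\nabla F=\frac\theta\pi\im G_1$ and $\nabla\bar\Lambda=-\frac1n(G^*)^2$. Gaussian integration by parts gives
\begin{equation}\label{loop}
\E\bigl[\Lambda(1-\av{GR})\Phi\bigr]=\frac{2-\beta}{n}\E\bigl[\av{G^2R}\Phi\bigr]-\frac2{\beta n}\E\av{GR\,\nabla\Phi}.
\end{equation}
We have
$$
|\av{GR\im G_1}|\le\frac{\|R\|}{\eta}\av{\im G_1},\qquad|\av{G^2R}|+\eta|\av{GR(G^*)^2}|\le\frac{2\|R\|}{\eta}\av{\im G}.
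$$
So the choice $\Phi=\bar\Lambda e^F$ yields
$$
\bigl|\E_F\bigl[|\Lambda|^2(1-\av{GR})\bigr]\bigr|\le\frac{C\|R\|}{n\eta}\|\Lambda\|_2+\frac{C\|R\|}{n^2\eta^2}\E_F\av{\im G}.
$$
For $\eta\ge2$ we have $|\av{GR}|\le1/4$, and therefore $\|\Lambda\|_2\le C/(n\eta^2)$. For $\eta\le2$ the right side is $O(\psi^3)$. By \eqref{entry}, so is the error made in replacing $\av{GR}$ by $\av{R^2}$ on the left. Hence $\|\Lambda\|_2\le C\psi^{3/2}$. The choice $\Phi=e^F$ in \eqref{loop}, together with \eqref{entry} and \eqref{square}, now gives
\begin{equation}\label{first}
(1-\av{R^2})\,\E_F\Lambda=-\frac{2\theta}{\beta\pi n}\E_F\av{GR\im G_1}+O\Bigl(\psi^{5/2}+\frac1n\Bigr),\qquad\eta_1\le\eta\le2 .
\end{equation}

{\it Step 3: the main term.} Let $R_0=R(E)$. For $2\eta_1\le\eta\le2$, the resolvent identity
$$
2\ii\,(\im G_1)G=\frac{G-G_1}{\ii(\eta-\eta_1)}-\frac{G-G_1^*}{\ii(\eta+\eta_1)}
$$
and \eqref{entry} give
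$$
\E_F\av{GR\im G_1}=\frac{\ii}{\eta}\av{R_0\im R_0}+O\Bigl(\frac1{\eta\sqrt K}+\frac{\eta_1}{\eta^2}+1\Bigr).
$$
This also holds for $\eta_1\le\eta\le2\eta_1$, where both sides are $O(1/\eta)$. The imaginary part of the equation for $\omega_\mu(E)$ shows that $\av{R_0R_0^*}=1$. Thus $\ii\av{R_0\im R_0}=-\frac12(1-\av{R^2})+O(\eta)$, and \eqref{first} becomes
$$
n\,\E_F\Lambda=\frac{\theta}{\beta\pi\eta}+O\Bigl(\frac{|\theta|}{\eta\sqrt K}+\frac{\eta_1}{\eta^2}+\frac{n}{(n\eta)^{5/4}}+1\Bigr),\qquad\eta_1\le\eta\le2 .
$$
Finally,
$$
N_{\eta_1}=\frac n2+\frac n\pi\int_{\eta_1}^\infty\re m_H(E+\ii\eta)\,d\eta,\qquad X(B)=\frac n2+\frac n\pi\int_0^\infty\re\mm(E+\ii\eta)\,d\eta .
$$
The interval $[0,\eta_1]$ contributes $O(K)$ to $X(B)$. Integrating our estimates for $\Lambda$, we obtain
$$
\frac{d}{d\theta}\log\E e^{\theta N_{\eta_1}}=\E_FN_{\eta_1}=X(B)+\frac{\theta\log n}{\beta\pi^2}+O\Bigl(K+\frac{|\theta|\log n}{\sqrt K}\Bigr).
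$$
It remains to integrate in $\theta$ and to apply Corollary \ref{smooth}.
\end{proof}

\section{Comparison with Gaussian divisible matrices}

We now replace $W_n$ by a matrix in which a Gaussian component carries a proportion $\tau$ of the variance, where $\tau$ may be arbitrarily close to one.

\begin{theorem}\label{compare}
Let $\tau\in(0,1)$. On an extension of the probability space there is a centred variable $\tilde Z$, real if $\beta=1$, such that $\tilde Z-Z$ is bounded, $\E|\tilde Z|^2=1-\tau$, and the following holds. Let $B$ be Hermitian and independent of $W_n'$, with zero diagonal and with i.i.d.\ copies of $\tilde Z/\sqrt{\tau n}$ above the diagonal. Then for every $L>0$, uniformly in $|\theta|\le L$,
$$
\log\E e^{\theta Y_n}=\log\E\exp\bigl(\theta N_{I(y)}(\sqrt\tau\,(W_n'+B))\bigr)+O(|\theta|).
$$
\end{theorem}

Replacing entries one at a time to reach a Gaussian divisible matrix is the method of \cite{TV,EYY}. It was applied to tail estimates in \cite{TV2,BLZ}. As in \cite{Ag}, we leave the large values of the entries in place and replace only the bounded part.

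\begin{proof}
{\it Step 1: construction of $\tilde Z$.} Regard $Z$ as a vector in $\R^\beta$, with covariance $I/\beta$. Let $g$ be an independent centred Gaussian vector with the same covariance. Put
$$
V=1_{\{|Z|\le M\}}\bigl(Z-\E[Z\mid|Z|\le M]\bigr),\qquad U=Z-V .
$$
Then $V$ is bounded, $\E U=0$ and $\E[V\mid U]=0$. Choose $M$ so large that $\Sigma=\operatorname{Cov}(V)-\tau I/\beta$ is positive definite. Let $\mathcal T$ be the symmetrisation of the tensor $3\E[U\otimes V\otimes V]+\E V^{\otimes3}$.

There is a bounded centred vector $V'$ with covariance $\Sigma$ and third moment tensor $\mathcal T$. Indeed, $\mathcal T$ is a finite sum of cubes $e_j^{\otimes3}$ with $e_j\in\R^\beta$. Take $\sum_j\chi_je_j$, where the $\chi_j$ are independent centred two-point variables with third moment one and small variance. Then add an independent bounded symmetric vector that supplies the missing covariance.

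Take $V'$ independent of $(Z,g)$ and put $\tilde Z=U+V'$. This variable is centred with covariance $(1-\tau)I/\beta$, and $\tilde Z-Z$ is bounded. We claim that for $f$ with bounded continuous derivatives up to order four,
\begin{equation}\label{match}
|\E f(Z)-\E f(\tilde Z+\sqrt\tau g)|\le C\|D^4f\|_\infty .
\end{equation}
The vector $V'+\sqrt\tau g$ is centred and independent of $U$. It has the covariance of $V$ and third moment tensor $\mathcal T$. Expanding around $U$, we find that the difference in \eqref{match} equals
$$
\tfrac12\E\bigl[D^2f(U)(V^{\otimes2}-\E V^{\otimes2})\bigr]+\tfrac16\E\bigl[D^3f(U)(V^{\otimes3}-\mathcal T)\bigr]+O(\|D^4f\|_\infty).
$$
Now expand $D^2f(U)$ to first order and $D^3f(U)$ to order zero around the origin. The remainders contribute $O(\|D^4f\|_\infty)$, because $V$ is bounded and $\E|U|^2<\infty$. The term with $D^2f(0)$ vanishes, and those with $D^3f(0)$ cancel by the choice of $\mathcal T$. This proves \eqref{match}.

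{\it Step 2: replacement.} Replace the entries of $W_n$ on and above the diagonal, one at a time, by those of an independent copy of $\sqrt\tau(W_n'+B)$. Theorem \ref{local} applies to all intermediate matrices, with $\mathcal N$ consisting of the laws of $Z$ and $\tilde Z+\sqrt\tau g$. Take $E=y$, $\eta=K_0/n$ and $F=\theta N_\eta$.

Let $H,\tilde H$ be consecutive matrices which differ at $(k,l)$, $k<l$. Consider $f=e^F$ as a function of $\sqrt n\,h_{kl}\in\R^\beta$, the other entries being fixed. We have $N_\eta=n+\frac1\pi\im\Tr\log(H-z)$, so its derivatives of order $j\ge1$ in $h_{kl}$ are formed from products of $j$ entries of the block of $G$ on $\{k,l\}$. They are thus $O(\kappa_{kl}^j)$ for every value of $h_{kl}$. Also, $f$ varies by a factor of at most $e^L$. Hence
$$
\|D^jf\|_\infty\le C|\theta|\,n^{-j/2}(1+\kappa_{kl})^je^{F(H)},\qquad1\le j\le4 .
$$
By \eqref{match} and Theorem \ref{local}, $\E e^{F(\tilde H)}=(1+O(|\theta|n^{-2}))\,\E e^{F(H)}$.

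For a diagonal entry $h_{kk}$ the same derivative bounds hold with any $l\ne k$. Both diagonal laws are centred with finite variance, so Taylor's formula with second order remainder gives a factor $1+O(|\theta|/n)$. Summing the logarithms of all factors gives $O(|\theta|)$. Corollary \ref{smooth} removes the smoothing at both ends.
\end{proof}

\section{Deviations caused by large entries}

Fix $L\ge1$ and let $\eps\le\eps_1$ be as in Theorem \ref{gauss}. Let $B$ be the matrix of Theorem \ref{compare}, and put
$$
v=n\E|B_{12}|^2=\frac{1-\tau}{\tau},\qquad E=\frac y{\sqrt\tau},\qquad X=X(B).
$$
We will require finitely many times that $v$ be small, starting with $|E|<E_0$. These requirements involve only $y$, $E_0$ and $L$. In this section all tilts are functions of $B$.

\begin{theorem}\label{poisson}
If $\tau$ is close enough to one, then uniformly in $|\theta|\le L$,
\begin{equation}\label{LK}
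\log\E e^{\theta(X-\E X)}=\binom n2\E\bigl[e^{\theta\varphi_n}-1-\theta\varphi_n\bigr]+o(\theta^2\sigma_n^2).
\end{equation}
If in addition $y=0$ or $\E|Z|^4<\infty$, then $\E X=n\varrho_{sc}(I(y))+O(1)$.
\end{theorem}

We begin with some observations. The function $S=\sum_j(|\lambda_j(B)|\wedge1)$ is $2$-stable and at most $n\av{B^2}^{1/2}$. For $L$-stable $F$ and $t\in[0,1]$, \eqref{cond} gives $\E_{F+tS}S\le n(e^{L+2}v)^{1/2}\le\eps n/4$ if $v$ is small. By \eqref{interp} and Markov's inequality,
\begin{equation}\label{small}
P_F(\mu_B\text{ is not $\eps/2$-small})\le e^{-\eps n/4}.
\end{equation}
For $\im\omega\ge c_0/2$, the real and imaginary parts of $m_B(\omega)$ are $(C/n)$-stable. The bounded differences inequality, applied to the independent vectors $(B_{kl})_{l>k}$, gives
\begin{equation}\label{mcd}
\E\exp\bigl(cn|m_B(\omega)-\E m_B(\omega)|^2\bigr)\le C .
\end{equation}

Let $\varrho_v$ be the semicircle law of variance $v$. Its Stieltjes transform $m_v$ is the solution of $m_v=-1/(\omega+vm_v)$ in the upper half-plane. Put $r_*=\sqrt\tau\,m(y)$ and $\omega_*=E+r_*$. The equation for $m(y)$ gives
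\begin{equation}\label{star}
\omega_*+vr_*=-1/r_*,\qquad\text{hence}\qquad m_v(\omega_*)=r_*=\omega_*-E .
\end{equation}
For small $v$, we have $\omega_*\in\mathcal U(E)$ and $\varrho_v$ is $\eps$-small.

For $u\ge0$ and $\zeta$ in a bounded subset of $\C\setminus(-\infty,0]$,
\begin{equation}\label{arg}
|\arg(1+u\zeta)|\le C(u\wedge1)|\arg\zeta| .
\end{equation}
Indeed, the left side never exceeds $|\arg\zeta|$, and it is at most $2u|\im\zeta|$ if $u|\zeta|\le1/2$.

The next lemma explains why large entries have no effect at $y=0$. For $\im w>0$ let $\gamma(w)=|\arg w-\pi/2|$. Note that $\gamma(-1/w)=\gamma(w)$.

\begin{lemma}\label{angle}
Let $v$ be small, $s\in[\frac12,2]$ and let $F$ be $L$-stable. For every principal submatrix $A$ of $B$ and every index $k$ of $A$,
$$
\E_F\,\gamma\bigl(((A-\ii s)^{-1})_{kk}\bigr)^2\le C/n .
$$
\end{lemma}

\begin{proof}
Let $x$ be column $k$ of $A$ without its diagonal entry, $R=(A^{(k)}-\ii s)^{-1}$ and $r_a=R_{aa}$. The resolvent entry is $-1/(w_0+Q)$, where
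\begin{equation}\label{wQ}
w_0=\ii s+\sum_a|x_a|^2r_a,\qquad Q=\sum_{a\ne b}\bar x_aR_{ab}x_b .
\end{equation}
Both $w_0$ and $w_0+Q$ have imaginary part at least $1/2$, so $\gamma(w_0+Q)\le\gamma(w_0)+2|Q|$.

If $\im w\ge1/2$, $\im r>0$, $|r|\le2$ and $u\ge0$, then $\gamma(w+ur)\le\gamma(w)+C(u\wedge1)\gamma(r)$. For $\gamma(r)\le\gamma(w)$ this holds because $\arg(w+ur)$ lies between $\arg w$ and $\arg r$. Otherwise $|\arg(r/w)|\le2\gamma(r)$ and we use \eqref{arg}. Adding the terms of $w_0$ one at a time, we get $\gamma(w_0)\le C\sum_au_a\gamma(r_a)$ with $u_a=|x_a|^2\wedge1$.

The $u_a$ are independent, and $\E u_a^2\le\E u_a\le v/n$. With Lemma \ref{row}(1) we obtain, for $v\le1$ and an absolute constant $C$,
$$
\E\bigl[\gamma(w_0+Q)^2\mid B^{(k)}\bigr]\le\frac{Cv}{n}\sum_a\gamma(r_a)^2+\frac Cn .
$$
Let $b_j$ be the maximum of the expectation in the lemma over all $A$ of size $j$ and all $k$. Then $b_1=0$, and $b_j\le Ce^L(vb_{j-1}+1/n)$ by \eqref{cond}. The lemma follows once $Ce^Lv\le1/2$.
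\end{proof}

Let $\mathcal H(\theta)=\theta\E_{\theta X}X-\log\E e^{\theta X}$ be the relative entropy of $P_{\theta X}$ with respect to $P$. For bounded $\Phi$ it satisfies the variational inequality
\begin{equation}\label{DV}
\E_{\theta X}\Phi\le\mathcal H(\theta)+\log\E e^\Phi .
\end{equation}

Suppose for the moment that $y=0$. For $s\in[1-\delta,1+\delta]$ we have $|\E\im m_B(\ii s)-1/s|\le8v$. So for small $v$ there is $s=s_n$ in this interval with $\E\im m_B(\ii s)=s$. We fix this $s$, and note that $\ii s\in\mathcal U(0)$. Lemma \ref{angle} gives $|\E\re m_B(\ii s)|\le C/\sqrt n$. By \eqref{mcd} and \eqref{DV},
\begin{equation}\label{axis}
\E_{\theta X}|\ii s-m_B(\ii s)|^2\le C(1+\mathcal H(\theta))/n .
\end{equation}

We return to general $y$ and study the effect of one entry. Let $\nu$ be the law of $B_{12}$ and put
$$
\phi(h)=\varphi(\tau|h|^2),\qquad q_n=n^2\int(|h|^4\wedge1)\,d\nu(h).
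$$
Dominated convergence shows that $q_n\ll n$. For $k<l$, let $X_{kl}(h)$ be the value of $X$ when $B_{kl},B_{lk}$ are replaced by $h,\bar h$. Define
$$
\Delta_{kl}^2=\int|X_{kl}(h)-X_{kl}(0)-\phi(h)|^2\,d\nu(h),\qquad\Delta(\theta)=\sum_{k<l}\E_{\theta X}\Delta_{kl}^2 .
$$

\begin{lemma}\label{one}
Let $v$ be small. Uniformly in $|\theta|\le L$, we have $\Delta(\theta)\le C+o(q_n)$ if $y\ne0$, and $\Delta(\theta)\le C+C\frac{q_n}{n}(1+\mathcal H(\theta))$ if $y=0$.
\end{lemma}

\begin{proof}
Put $F=\theta X$ and fix $k<l$. Let $B^0$ be obtained from $B$ by setting the rows and columns $k,l$ to zero. Let $\mathcal G$ be the event that $\mu_{B^0}$ is $3\eps/4$-small. By \eqref{small} its complement has probability at most $e^{-\eps n/4}$. Since $\Delta_{kl}\le2$, we may work on $\mathcal G$.

Put $\omega^0=\omega_{\mu_{B^0}}(E)$. Both $\mathcal G$ and $\omega^0$ are determined by $B^{(kl)}$. Whatever the rows $k,l$ are, $\mu_B$ is $\eps$-small and $\omega^0-m_B(\omega^0)-E=O(1/n)$. Let $\Gamma$ be the matrix \eqref{Gamma} for $B$ at the point $\omega^0$. By \eqref{var} and the Schur formula for determinants,
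$$
X_{kl}(h)-X_{kl}(0)=\frac1\pi\im\bigl[\log\det(\Gamma-\hat h)-\log\det\Gamma\bigr]+O\Bigl(\frac1n\Bigr),\qquad\hat h=\begin{pmatrix}0&h\\ \bar h&0\end{pmatrix}.
$$
Here $\log\det$ is a continuous branch on the convex set $\{\im\Gamma\ge c_0/2\}$. On this set the gradient of the bracket in $\Gamma$ is $(\Gamma-\hat h)^{-1}-\Gamma^{-1}=O(|h|)$. Replacing $\Gamma$ by its diagonal part therefore gives
$$
X_{kl}(h)-X_{kl}(0)=\frac1\pi\arg(1+|h|^2\zeta)+O\Bigl(|h|(|\Gamma_{kl}|+|\Gamma_{lk}|)+\frac1n\Bigr),\qquad\zeta=-\frac1{\Gamma_{kk}\Gamma_{ll}} .
$$
The number $\zeta$ is bounded and lies outside $(-\infty,0]$. By \eqref{cond} and the independence of $x_k$ and $x_l$, we have $\E_F[1_{\mathcal G}(|\Gamma_{kl}|^2+|\Gamma_{lk}|^2)]\le C/n$. So the error terms contribute $O(1)$ to $\Delta(\theta)$.

We have $\phi(h)=\frac1\pi\arg(1+|h|^2\zeta_*)$ with $\zeta_*=-r_*^2\notin(-\infty,0]$. Put $d(\zeta)=|\zeta-\zeta_*|\wedge1$ if $y\neq0$, and $d(\zeta)=|\arg\zeta|$ if $y=0$. Then
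$$
|\arg(1+u\zeta)-\arg(1+u\zeta_*)|\le C(u\wedge1)\,d(\zeta).
$$
This follows by differentiation in $\zeta$ if $y\ne0$ and $\zeta$ is near $\zeta_*$, and from \eqref{arg} in the other cases. Consequently
$$
\Delta(\theta)\le C+Cq_n\max_{k<l}\E_F[1_{\mathcal G}\,d(\zeta)^2].
$$

Let $y\ne0$. All limits in this paragraph are in $P_F$-probability, uniformly in $\theta,k,l$. Theorem \ref{local}, applied to $B/\sqrt v$ with arbitrarily small tolerance, shows that $m_B\to m_v$ pointwise on an open set. Stieltjes transforms form a normal family, so the convergence holds at every point of the upper half-plane. Hence $m_{B^0}(\omega_*)\to r_*$, and $\omega^0\to\omega_*$ by \eqref{stab} and \eqref{star}. By Lemma \ref{row}(1) and \eqref{cond}, $\Gamma_{kk}-\omega^0-vm_{B^0}(\omega^0)\to0$. Thus $\Gamma_{kk}\to\omega_*+vr_*=-1/r_*$, and likewise for $\Gamma_{ll}$. So $d(\zeta)\to0$, which proves the first claim.

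Let $y=0$. Then $d(\zeta)\le\gamma(\Gamma_{kk})+\gamma(\Gamma_{ll})$. As a function of the spectral parameter $\omega$, we have $-1/\Gamma_{kk}(\omega)=((B^{(l)}-\omega)^{-1})_{kk}$. The function $\arg\Gamma_{kk}(\omega)$ is bounded and harmonic on the upper half-plane, hence $C$-Lipschitz on $\mathcal U(0)$. With \eqref{stab} this gives
$$
\gamma(\Gamma_{kk}(\omega^0))\le\gamma(\Gamma_{kk}(\ii s))+C|\ii s-m_B(\ii s)|+C/n .
$$
Lemma \ref{angle} and \eqref{axis} now give the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poisson}]
{\it Step 1: the Laplace transform.} We use the entropy method \cite[Chapter 5]{Le}, with matching upper and lower bounds. It does not require any knowledge of $\E X$. For bounded $f$ let $\nu_f=e^f\nu/\nu(e^f)$ and $\mathcal K(f)=\nu_f(f)-\log\nu(e^f)$. Along $f_t=f+t(g-f)$, the derivatives of $\mathcal K(f_t)$ and $\nu_{f_t}(f)$ are the covariances under $\nu_{f_t}$ of $g-f$ with $f_t$ and with $f$, respectively. So for $|f|,|g|\le L$, with norms in $L^2(\nu)$,
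\begin{equation}\label{Kcont}
|\mathcal K(g)-\mathcal K(f)|+|\nu_g(f)-\nu_f(f)|\le C(\|f\|+\|g-f\|)\|g-f\| .
\end{equation}

Put $g_{kl}=\theta(X_{kl}(\cdot)-X_{kl}(0))$. Under $P_{\theta X}$, the law of $B_{kl}$ given the other independent entries is $\nu_{g_{kl}}$. The relative entropy with respect to a product measure is at most the sum of the expected relative entropies of these conditional laws \cite[Proposition 5.6]{Le}. For a lower bound take $\Phi=\theta\sum_{k<l}\phi(B_{kl})$ in \eqref{DV}. Together,
$$
\sum_{k<l}\bigl(\E_{\theta X}\,\nu_{g_{kl}}(\theta\phi)-\log\nu(e^{\theta\phi})\bigr)\le\mathcal H(\theta)\le\sum_{k<l}\E_{\theta X}\,\mathcal K(g_{kl}).
$$
By \eqref{Kcont} with $f=\theta\phi$, and by Cauchy--Schwarz,
\begin{equation}\label{Hest}
\Bigl|\mathcal H(\theta)-\binom n2\mathcal K(\theta\phi)\Bigr|\le C\theta^2\bigl(n\|\phi\|\sqrt{\Delta(\theta)}+\Delta(\theta)\bigr).
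\end{equation}

The law of $\phi$ under $\nu$ is that of $\varphi(|\tilde Z|^2/n)$. Since $\varphi$ is Lipschitz and $\tilde Z-Z$ is bounded,
\begin{equation}\label{couple}
\E\bigl|\varphi(|\tilde Z|^2/n)-\varphi_n\bigr|^2\le C/n^2 .
\end{equation}
In particular $n\|\phi\|\le C\sigma_n$. If $y\ne0$, then $q_n\le Cn^2\|\phi\|^2$, and Lemma \ref{one} gives $\Delta(\theta)=o(\sigma_n^2)$. If $y=0$, then $\phi=0$ and \eqref{Hest} gives $\mathcal H(\theta)\le C\Delta(\theta)$. As $q_n\ll n$, Lemma \ref{one} then gives $\Delta(\theta)=O(1)$. In both cases the right side of \eqref{Hest} is $o(\theta^2\sigma_n^2)$.

The function $\theta^{-1}\log\E e^{\theta(X-\E X)}$ vanishes at zero and has derivative $\mathcal H(\theta)/\theta^2$. The same identity relates $\phi$ and $\mathcal K(\theta\phi)$. Hence
$$
\log\E e^{\theta(X-\E X)}=\binom n2\bigl(\log\nu(e^{\theta\phi})-\theta\nu(\phi)\bigr)+o(\theta^2\sigma_n^2).
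$$
Since $\nu(|\phi|)\le C/n$, the bracket equals $\nu(e^{\theta\phi}-1-\theta\phi)+O(\theta^2/n^2)$. By \eqref{couple} and Cauchy--Schwarz, replacing $\phi$ by $\varphi_n$ costs $O(\theta^2\sigma_n)$ in total. This proves \eqref{LK}.

{\it Step 2: the mean for $y=0$.} By \eqref{var} at $\omega=\ii s$, by \eqref{small}, and by \eqref{axis} with $\theta=0$,
$$
\E X=n+\frac1\pi\E\im\Tr\log(B-\ii s)+O(1).
$$
If the entries of $B$ are multiplied by independent symmetric signs, the law of the matrix becomes invariant under $B\mapsto-B$, and the expectation on the right becomes $-n\pi/2$. Insert the signs in $n$ steps, treating the entries $B_{kl}$, $l>k$, in step $k$. It suffices to show that each step changes the expectation by $O(1/n)$.

Use the notation \eqref{wQ} for the matrix $A$ before or after step $k$, and condition on $A^{(k)}$. In both cases the $x_a$ are independent and centred with variance $v/n$. We have
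$$
\Tr\log(A-\ii s)-\Tr\log(A^{(k)}-\ii s)=\log(-w_0-Q)=\log(-w_0)+\frac Q{w_0}+O(|Q|^2).
$$
The step changes neither $A^{(k)}$ nor $w_0$, and $\E|Q|^2\le C/n$. It remains to show that $\E[Q/w_0]=O(1/n)$. As is customary for heavy-tailed matrices (see for instance \cite{BM}), write $1/w_0=-\ii\int_0^\infty e^{\ii tw_0}\,dt$. With $e_a=e^{\ii t|x_a|^2r_a}$,
$$
\E\bigl[Qe^{\ii tw_0}\bigr]=e^{-st}\sum_{a\ne b}R_{ab}\,\E[\bar x_a(e_a-1)]\,\E[x_b(e_b-1)]\prod_{j\ne a,b}\E e_j .
$$
We have $|e_a|\le1$ and $|e_a-1|\le2\wedge2t|x_a|^2\le2\sqrt t\,|x_a|$. So the first two expectations are $O(\sqrt t/n)$, and $\E e_j=1+O(t/n)$. Extending the product to all $j$ changes the sum by $O(t^2/n)$. After this change the sum is a bilinear form in the off-diagonal part of $R$, whose norm is at most $4$, and it is therefore $O(t/n)$. Integration in $t$ gives the required bound. Thus $\E X=n/2+O(1)$.

{\it Step 3: the mean for $\E|Z|^4<\infty$.} Now also $\E|\tilde Z|^4<\infty$. Let $\im\omega\ge c_0/2$ and $\hat m=\E m_B(\omega)$. A diagonal entry of $(B-\omega)^{-1}$ equals $-1/(\omega+v\hat m+\xi)$, where $\xi=x^*(B^{(k)}-\omega)^{-1}x-v\hat m$. The fourth moment and \eqref{mcd} give $|\E\xi|+\E|\xi|^2\le C/n$. Expanding in $\xi$,
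$$
\hat m=-\frac1{\omega+v\hat m}+O\Bigl(\frac1{n(\im\omega)^2}\Bigr).
$$
For $v\le c_0^2/8$, the map $w\mapsto-1/(\omega+vw)$ is $\frac12$-Lipschitz on the upper half-plane. Hence $|\hat m-m_v(\omega)|\le C/(n(\im\omega)^2)$. Integration along $\omega_*+\ii\R_+$ gives
$$
\E\int\log(t-\omega_*)\,d\mu_B(t)=\int\log(t-\omega_*)\,d\varrho_v(t)+O(1/n).
$$
Also $\E|\omega_*-m_B(\omega_*)-E|^2\le C/n$ by \eqref{mcd} and \eqref{star}. Apply \eqref{var} at $\omega_*$ to $\mu_B$ and to $\varrho_v$, and use \eqref{small}. Since $\varrho_v\boxplus\varrho_{sc}=\varrho_{1/\tau}$, we obtain
$$
\E X=n\varrho_{1/\tau}([E,\infty))+O(1)=n\varrho_{sc}(I(y))+O(1).\qedhere
$$
\end{proof}

\section{Universality of the moderate deviations}

\begin{proof}[Proof of Theorem \ref{laplace}]
We may assume $L\ge1$. Choose $\tau$, $B$ and $E=y/\sqrt\tau$ as in Section 5, and put $\Psi(B)=\log\E[e^{\theta N(W_n'+B)}\mid B]$. By Theorem \ref{compare}, $\log\E e^{\theta Y_n}=\log\E e^{\Psi}+O(|\theta|)$.

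The functions $\Psi$ and $\theta X$ are $L$-stable and bounded by $|\theta|n$. Apply \eqref{interp} with $F=\theta X$ and $\Phi=\Psi-\theta X-\frac{\theta^2\log n}{2\beta\pi^2}$. All tilts $F+t\Phi$ are $L$-stable. Theorem \ref{gauss} bounds $\Phi$ when $\mu_B$ is $\eps$-small, and by \eqref{small} the remaining event contributes $O(|\theta|)$. Thus, for $1\le K\le\log n$,
$$
\log\E e^{\theta Y_n}=\log\E e^{\theta X}+\frac{\theta^2\log n}{2\beta\pi^2}+O\Bigl(|\theta|K+\frac{\theta^2\log n}{\sqrt K}\Bigr).
$$
Taking $K=1$, dividing by $\theta$ and letting $\theta\to0$ with $n$ fixed, we get
\begin{equation}\label{means}
\E Y_n=\E X+O(1).
\end{equation}
Taking $K=(\log n)^{1/4}$ and using \eqref{LK} and \eqref{means}, we get the stated expansion.

Since $|\varphi_n|\le1$, the expansion implies that for every sequence $\theta_n\to0$,
\begin{equation}\label{quad}
\log\E e^{\theta_n(Y_n-\E Y_n)}=\Bigl(\frac12+o(1)\Bigr)\theta_n^2\sigma_n^2+o(|\theta_n|\sigma_n).
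\end{equation}
With $\theta_n=t/\sigma_n$, the moment generating function of $(Y_n-\E Y_n)/\sigma_n$ converges to $e^{t^2/2}$ for all real $t$. Hence all moments converge to the Gaussian ones, and $\V(Y_n)\sim\sigma_n^2$.
\end{proof}

We use the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} in the following form. If $s_n^{-1}\log\E e^{ts_n\xi_n}$ converges for all real $t$ to a finite differentiable function, then $(\xi_n)_n$ satisfies an LDP with speed $s_n$, and the rate function is the Legendre transform of the limit.

\begin{proof}[Proof of Theorem \ref{main}]
(1) We have $\V(Y_n)\sim\sigma_n^2\to\infty$. For real $t$ put $\theta_n=ta_n/\sqrt{\V(Y_n)}$, which tends to zero. By \eqref{quad}, $a_n^{-2}\log\E e^{\theta_n(Y_n-\E Y_n)}\to t^2/2$, and the MDP follows.

(2) The estimate of $\E Y_n$ follows from \eqref{means} and Theorem \ref{poisson}. Under either assumption $n^2\E\varphi_n^2=O(1)$, so the compound Poisson term in Theorem \ref{laplace} is bounded. The sequence $\theta_n=ta_n(\frac1{\beta\pi^2}\log n)^{-1/2}$ is bounded as well. Therefore
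$$
\log\E e^{\theta_n(Y_n-n\varrho_{sc}(I(y)))}=\frac{t^2a_n^2}2+o(a_n^2),
$$
and the MDP with numerics follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{endpoint}]
(1) We first show that the LDP is equivalent to
\begin{equation}\label{lyap}
n^2\E\varphi_n^4\ll\sigma_n^2 .
\end{equation}
If \eqref{lyap} holds, then $n^2\E|\varphi_n|^3\ll\sigma_n^2$ by Cauchy--Schwarz. Theorem \ref{laplace} then gives $\sigma_n^{-2}\log\E e^{\theta(Y_n-\E Y_n)}\to\theta^2/2$ for every $\theta$, and the LDP follows.

Conversely, assume the LDP. By Theorem \ref{laplace} these normalised logarithms are bounded for every $\theta$. So Varadhan's lemma \cite[Theorem 4.3.1]{DZ} applies to linear functions, and they converge to $\theta^2/2$. Adding the expansions for $\theta=1$ and $\theta=-1$ gives $n^2\E[\cosh\varphi_n-1-\varphi_n^2/2]\ll\sigma_n^2$. The integrand is at least $\varphi_n^4/24$, which proves \eqref{lyap}.

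For $y=0$, \eqref{lyap} is trivial. For $y\ne0$, $|\varphi(u)|$ is comparable to $u\wedge1$, so for $0<t\le1$,
$$
ct^8\,n^2P(|Z|>t\sqrt n)\le n^2\E\varphi_n^4\le Ct^4\sigma_n^2+n^2P(|Z|>t\sqrt n).
$$
Hence \eqref{lyap} is equivalent to \eqref{lindeberg}.

(2) Let $\chi=\varphi^2$ or $\chi=e^{\theta\varphi}-1-\theta\varphi$. Then $\chi(0)=0$ and $|\chi'(u)|\le C(u\wedge u^{-2})$. Also $P(|Z|^2>nu)\le C(nu)^{-\alpha/2}$. By dominated convergence and integration by parts,
$$
\frac{\binom n2\E\chi(|Z|^2/n)}{n^{2-\alpha/2}}=\frac{\binom n2}{n^{2-\alpha/2}}\int_0^\infty\chi'(u)P(|Z|^2>nu)\,du\longrightarrow\frac{c\alpha}4\int_0^\infty\frac{\chi(u)}{u^{1+\alpha/2}}\,du .
$$
The first choice of $\chi$ shows that $\sigma_n^2$ is of order $n^{2-\alpha/2}$, so \eqref{lindeberg} fails. The second choice and Theorem \ref{laplace} give $n^{\alpha/2-2}\log\E e^{\theta(Y_n-\E Y_n)}\to\ell(\theta)$ for all real $\theta$. Since $\ell$ is finite and differentiable, the LDP follows.
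\end{proof}

\end{document}
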